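# WORSE, THEN BETTER AGAIN: DEPTH RESONANCES IN SAMPLED ITERATIVE DPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each round of iterative direct preference optimization (DPO) spends two budgets: $N$ comparisons and $K$ inner gradient steps. We ask whether a single run converges when both grow with the round, $N\asymp n^a$ and $K\asymp n^k$, with $k>a$. The answer depends on $\rho=(k-a)/\beta$, where $\beta$ is the log-ratio scale. In a three-response model whose population iteration converges at every depth, the run reaches the optimum almost surely **if and only if an integer multiple of $\rho$ lies in $[1,1+2a]$**. Otherwise its reward converges to the minimum with positive probability. Success and failure therefore alternate as depth increases, arbitrarily many times when $a$ is small. Failure does not require misspecification. A tabular policy on any number of responses with distinct rewards converges to the best response with probability one if $K=o(N^{1+\beta})$, and with probability zero otherwise. With two responses, the average reward has a second sharp threshold at $N^{1+2\beta}$. In the three-response model, IPO and an empirical IPO envelope converge for all exponents.

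## 1 INTRODUCTION

Larger batches reduce sampling error, and longer inner optimization reduces fitting error. One might expect a run that increases both to inherit the behavior of exact population DPO. We show that it need not, and determine exactly when it does in two models.

Our starting point is the analysis of inner depth by Anonymous (2026). That paper constructs attracting two-cycles for deep population DPO and removes them with an IPO envelope. Its sampling theorem fixes the depth and uses one batch size for each finite horizon. It explicitly sets aside batches that increase along one infinite run, and leaves the empirical envelope open. We ask: *how fast may inner depth grow, relative to the batch, along one run?*

The difficulty is that a concentrated policy produces mostly identical pairs. Even a very large batch may contain just one comparison of different responses. Deep logistic fitting turns that label into a log-odds jump of about $\beta^{-1}\log(K/N)$. The range of log-odds that the batch can resolve has width of order $\log N$. With polynomial budgets these lengths are comparable, so it matters where the jumps land.

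We prove three theorems. The first gives the arithmetic criterion above, including its boundary cases, in the three-response model of Anonymous (2026). The second gives sharp thresholds for tabular policies, where the reward is realizable. The third shows that bounding the adopted displacement removes every failure band in the three-response model. Lemmas and proofs are in the appendices.

## 2 RELATED LITERATURE

**Iterative preference learning.** DPO is due to Rafailov et al. (2023), and IPO to Gheshlaghi Azar et al. (2024). Chen et al. (2026) study oscillation and entropy collapse in their population iterations. Kim et al. (2026) prove fast convergence of sampled on-policy DPO with a fixed reference and a bounded, realizable parameter class. We take the refreshed-reference procedure, the three-response model, and the envelope from Anonymous (2026). Our failures occur at scales where that paper's cycles are absent.

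**Separable comparisons.** Gheshlaghi Azar et al. (2024) observe that unanimous empirical preferences send DPO log-ratios to infinity. Zhu et al. (2024) identify the corresponding problem for rarely compared responses in reward learning. Logarithmic growth of logistic gradient descent (GD) is established by Soudry et al. (2018). Ji & Telgarsky (2019) split general data into separable and strongly convex parts, an idea we use in Lemma A.6. Xu et al. (2026) study DPO margin growth and reference refresh. The size of one jump is thus known in substance. Our subject is the process formed by successive jumps and on-policy sampling.

**Stochastic policy gradients.** Mei et al. (2021) explain how aggressive updates can commit to a suboptimal action. Gradient bandits converge at every constant learning rate (Mei et al., 2024), although their regret has a learning-rate threshold (Baudry et al., 2025). In our failing three-response runs, informative comparisons never cease, and increasing the step can restore convergence. We know of no earlier arithmetic convergence criterion, or sharp depth–batch exponent, for iterative DPO.

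## 3 MAIN RESULTS

### 3.1 The sampled procedure and its two budgets

Let $p_\theta(y)\propto h(y)e^{\theta^\top\phi(y)}$ on a finite response set. Round $n$ draws $N_n$ independent pairs from $p_{\theta_n}\otimes p_{\theta_n}$. Response $y$ beats $y'$ with probability $\sigma(r(y)-r(y'))$, where $\sigma(u)=1/(1+e^{-u})$. Write $d_l$ for the winner's feature minus the loser's in pair $l$. With the current policy as reference, the round is

$$
\widehat L(w)=\frac1{N_n}\sum_l\log(1+e^{-d_l^\top w}),\qquad
w^0=0,\quad w^{t+1}=w^t-\eta\nabla\widehat L(w^t),\qquad
\theta_{n+1}=\theta_n+\frac{w^{K_n}}\beta. \tag{1}
$$

Throughout, $0<\eta\le1$, $\beta>0$, and

$$
N_n=\lceil An^a\rceil,\qquad K_n=\lceil Bn^k\rceil,\qquad k>a>0,\qquad \rho=\frac{k-a}{\beta}. \tag{2}
$$

The constants $A,B>0$ are arbitrary. The condition $k>a$ gives GD enough steps to fit even one comparison in the batch.

### 3.2 Depth resonances

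Take responses $x\in\{-1,0,1\}$ with $\phi(x)=x$, base weights $h(0)=\alpha>0$ and $h(\pm1)=1$, and reward $r(x)=-gx^2$ with $g>0$. Denote the parameter by $s$. The expected reward

$$
J(s)=-\frac{2g\cosh s}{\alpha+2\cosh s}
$$

is uniquely maximized at zero. It tends to the minimum reward $-g$ as $|s|\to\infty$.

Put $\chi=\tanh(g/2)$. Setting the population gradient to zero shows that the population minimizer is $-\nu(s)$, where

$$
\alpha\cosh s\,\tanh(\nu/2)+\tanh\nu=\alpha\chi\sinh s.\qquad\text{Define}\quad \beta_m=\sup_{s>0}\frac{\nu(s)}{2s}. \tag{3}
$$

For $s>0$ we have $\tanh(\nu/2)\le\chi\tanh s\le\tanh(\chi s)$, so $0<\nu<g$ and $\beta_m<1$. Finite-depth population displacements lie between $0$ and $-\nu(s)$. Hence, when $\beta>\beta_m$, population DPO converges globally at every depth.

Call the schedule **resonant** if

$$
1\le j\rho\le1+2a\quad\text{for some integer }j\ge1. \tag{4}
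$$

**Theorem 3.1 (An arithmetic criterion for convergence).** *In the three-response model, let $\beta>\beta_m$.*

1. *Almost surely, either $s_n\to0$ or $|s_n|\to\infty$.*
2. *If the schedule is resonant, then $s_n\to0$ almost surely from every initialization.*
3. *Otherwise, $J(s_n)\to-g$ with positive probability from every initialization. This probability tends to one as $|s_1|\to\infty$.*

For example, take $\beta=1$ and $a=1/4$. The following holds for every $\alpha$ and $g$.

| Depth exponent $k$ | Outcome |
|---|---|
| $(1/4,\,1]$ | Optimal reward almost surely |
| $(1,\,5/4)$ | Minimum reward with positive probability |
| $[5/4,\,7/4]$ | Optimal reward almost surely |
| $(7/4,\,\infty)$ | Minimum reward with positive probability |

In general, the failing values of $\rho$ are $(1+2a,\infty)$ together with the bands

$$
\left(\frac{1+2a}{j+1},\frac1j\right),\qquad 1\le j<\frac1{2a}.
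$$

Dependence on data is also nonmonotone. At $\beta=1$ and $k=5/4$, raising the batch exponent from $1/4$ to $1/3$ destroys almost-sure convergence.

**Interpreting the criterion.** Measure position by $z=s/\log n$. For $|z|<a$, a batch contains many informative pairs and the population drift takes over. For $|z|>1+a$, the policy waits until growing time brings $|z|$ down to $1+a$. It then makes jumps of size $\rho$, so on the positive side it starts a walk on $1+a+\rho\mathbb Z$. Condition (4) says that this lattice meets $[-a,a]$. Each long wait resets the walk to the same lattice, up to reflection, so a miss can repeat forever.

### 3.3 Sharp thresholds without misspecification

Now let $p_\theta$ be the softmax on $M\ge2$ responses, with standard basis vectors as features and $\sum_j\theta_j=0$. Assume $r_1>\dots>r_M$, and write $p_n=p_{\theta_n}$. Exact population DPO adds the centered vector $r/\beta$ in each round and converges to response 1.

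**Theorem 3.2 (The tabular depth–batch law).** *For every $\beta>0$ and every initialization:*

1. *If $k<(1+\beta)a$, then $p_n(1)\to1$ almost surely.*
2. *If $k\ge(1+\beta)a$, then $p_n(1)\to1$ has probability zero. If the inequality is strict, then $\liminf_n p_n(1)=0$ almost surely.*
3. *Let $M=2$. The average $n^{-1}\sum_{m\le n}p_m(1)$ almost surely tends to one if $k<(1+2\beta)a$. It almost surely has lower limit zero if $k\ge(1+2\beta)a$.*

The two thresholds are $\rho=a$ and $\rho=2a$. Neither depends on the rewards, and the first does not depend on $M$. Failure is now certain because successful learning itself drives the other responses to probability about $1/N$. At that point, one wrong label can overturn the ranking.

### 3.4 An empirical envelope removes the failure bands

In the three-response model, matched IPO replaces $\widehat L$ by $(8N_n)^{-1}\sum_l(d_lw-2)^2$. Its minimizer is

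$$
\widehat z=2\sum_ld_l\Big/\sum_ld_l^2,
$$

with $\widehat z=0$ if all $d_l$ vanish. The *empirical envelope* runs DPO and replaces $w^{K_n}$ in (1) by $\operatorname{sign}(w^{K_n})\min\{|w^{K_n}|,|\widehat z|\}$. Both quantities come from the same batch.

**Theorem 3.3 (Convergence for all exponents).** *In the three-response model with $\beta>\beta_m$, both matched IPO and the empirical envelope give $s_n\to0$ almost surely, for every schedule (2) and every initialization.*

## 4 DISCUSSION

Letting both budgets tend to infinity does not make iterative DPO consistent. Their ratio determines how much one rare label can move the policy. Among the schedules (2), the rule $K=o(N^{1+\beta})$ is sufficient in both models, since $\rho<a$ implies (4). In the tabular model it is also necessary.

The results concern one prompt, plain GD, power-law budgets, and full reference refresh. The resonance formula uses equal feature spacing, and its failure probability can be very small from a good start. We do not classify the nine-response model of Anonymous (2026), or the average-reward threshold for $M\ge3$. Theorem 3.3 answers the empirical-envelope question for the three-response model only.

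## REFERENCES

Anonymous. More optimization, worse alignment: Cycles and safeguards in iterative DPO. Submission to ICLR 2027, 2026.

D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, and P. Rebeschini. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.

Y. Chen, Y. He, M. I. Jordan, and F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.

M. Gheshlaghi Azar et al. A general theoretical paradigm to understand learning from human preferences. *AISTATS*, 2024.

Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.

J. Kim, J. Yun, J. D. Lee, and K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.

J. Mei, B. Dai, C. Xiao, C. Szepesvári, and D. Schuurmans. Understanding the effect of stochasticity in policy optimization. *NeurIPS*, 2021.

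J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

X. Xu, M. S. Seyfioglu, and K. Bouyarmane. Margin dynamics for large language model alignment. arXiv:2611.21766, 2026.

B. Zhu, M. I. Jordan, and J. Jiao. Iterative data smoothing: Mitigating reward overfitting and overoptimization in RLHF. *ICML*, 2024.

## A LEMMAS

A *state* consists of a round and its starting parameter. Constants $c,C>0$ may depend on the model, the schedule, and fixed thresholds, but never on the state. Estimates hold for all sufficiently large $n$, uniformly in the parameter. We abbreviate $N_n,K_n$ to $N,K$.

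We use Lévy's zero–one law: almost surely, an event occurs if its conditional probability given the past is at least $c$ at infinitely many rounds. Applied to tail unions, it shows that a target which can be reached with probability at least $c$ from infinitely many visited states is reached infinitely often.

### A.1 Rare comparisons

A pair is *informative* if its responses differ. A round is informative if it contains such a pair. Other rounds leave the parameter unchanged.

In the three-response model, the *leader* is $\operatorname{sign}s$ (with $\operatorname{sign}0=1$), the *runner-up* is $0$, and $G=|s|$. In the tabular model, they are the two most probable responses, with ties broken by reward, and $G$ is their logit difference. The *coverage* is $\lambda=Ne^{-G}$. A *duel* is a batch with exactly one informative pair, which compares the leader and runner-up. A state is *frozen* if $G\ge(1+a+\rho/3)\log n$.

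**Lemma A.1 (Size of a duel).** *A duel raises the winner's log-odds against the loser by $\Delta_n=\rho\log n+O(1)$, and $\Delta_n>0$ for every $n$. In the tabular model, their logits each move by $\Delta_n/2$ and all others stay fixed.*

**Lemma A.2 (Forced moves).** *Fix $\Lambda,\vartheta>0$. Suppose $\lambda<\Lambda$, and put $T=\max\{n,\vartheta e^{G/(1+a)}\}$. With probability at least $c$, the next informative round lies in $[T,2T]$ and is a duel with a prescribed winner. Call this a forced move, with $\vartheta=1$ unless specified.*

1. *Boundedly many forced wins by the leader reach a frozen state. From a frozen state, with probability $1-o(1)$, no round in $[n,n\log n]$ is informative.*
2. *In the tabular model, boundedly many forced wins by the runner-up either make it the leader or give $\lambda\ge\Lambda$.*

### A.2 The three-response model

**Lemma A.3 (Bounded displacements).** *For matched IPO and the empirical envelope, the adopted inner displacement is $(1-\delta)\widehat z$, where $|\widehat z|\le2$ and $0\le\delta\le\exp\{-\eta K\sum_ld_l^2/(4N)\}$.*

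**Lemma A.4 (Capture).** *Let $\beta>\beta_m$. There is $\Lambda$ such that, from any sufficiently late state with $\lambda\ge\Lambda$, the run converges to zero with probability at least $1/2$. This holds for DPO, matched IPO, and the empirical envelope.*

### A.3 The tabular model

Let $W_{jb}$ count wins of $j$ over $b\ne j$. Its mean is $\mu_{jb}=2Np_jp_b\sigma(r_j-r_b)$, where $p_j$ is the current probability of $j$. Define the residual

$$
R_j(w)=-N\partial_j\widehat L(w)=\sum_{b\ne j}\{W_{jb}\sigma(w_b-w_j)-W_{bj}\sigma(w_j-w_b)\}. \tag{5}
$$

GD preserves $\sum_jw_j=0$. A response absent from all informative pairs keeps $w_j=0$.

**Lemma A.5 (Residuals and logit growth).** *For every batch and $2\le t\le K$,*

$$
\|w^t\|\le C\log n,\qquad |R_j(w^t)|\le CN\log n/t.
$$

*For a deterministic $C_0$, almost surely $\|\theta_n\|\le C_0\log n$ for all large $n$.*

Fix $0<\epsilon_0\le1/M$. An *anchor* is a response $i$ with $p_i\ge\epsilon_0$. The leader always qualifies. Relative to an anchor, put

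$$
\lambda_j=Np_j/p_i,\qquad y_j=w_j^K-w_i^K,\qquad \gamma=\min_j(r_j-r_{j+1}).
$$

Call $j$ *heavy* if $\lambda_j\ge\log^2n$, and *light* otherwise. A round is *accurate for $j$* if $|y_j-(r_j-r_i)|\le\gamma/2$. It is *regular* if no two distinct light responses are compared and

$$
|W_{jb}-\mu_{jb}|\le\sqrt{\mu_{jb}}\log^{3/4}n+\log^{3/2}n\qquad(j\ne b). \tag{6}
$$

**Lemma A.6 (Deep fits on regular batches).** *Conditionally on the state:*

1. *$\mathbb P(\text{irregular})\le n^{-a/2}\,\mathbb P(\text{informative})+n^{-2}$.*
2. *In a regular round, $y_j=r_j-r_i+o(1)$ for heavy $j$, and $|y_j|\le(\beta\rho+o(1))\log n$ for all $j$.*
3. *$\mathbb P(\text{regular but inaccurate for }j)\le Ce^{-c\lambda_j}$.*

Given $\Lambda$, call a state *quiet* if $\lambda_j<\Lambda$ for all $j\ne i$. The anchor is then the leader, and $\lambda<\Lambda$.

**Lemma A.7 (Advance and sweep).** *For every sufficiently large constant $\Lambda$:*

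1. *Suppose $i$ is the leader and a better response $j$ has $\lambda_j\ge\Lambda$. With probability at least $1/2$, response $i$ loses the lead within $C\log n$ rounds, all regular and accurate for $j$.*
2. *Suppose the state is not quiet, but every response better than the anchor has $\lambda_j<\Lambda$. With probability at least $c$, within $C\log n$ rounds the run reaches a quiet state with leader $i$ and $\lambda\ge\Lambda/C$. Each displacement on the way is $O(1)$.*

## B PROOFS

### B.1 Duels and waiting times

*Proof of Lemma A.1.* The iterates are multiples of the single nonzero difference $d$. The margin $v_t=d^\top w^t\ge0$ satisfies $v_{t+1}=v_t+\epsilon\sigma(-v_t)$, with $\epsilon=\eta\|d\|^2/N\le2$. Since $x\le e^x-1\le2x$ on $[0,1]$,

$$
\epsilon/2\le e^{v_{t+1}}-e^{v_t}\le2\epsilon.
$$

Thus $v_K=\log(K/N)+O(1)$. Divide by $\beta$. □

*Proof of Lemma A.2.* Let $\pi$ be the probability that a pair is informative, and $\pi'$ the probability of the prescribed labeled pair. In both models,

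$$
\pi'\asymp\pi\asymp-\log(1-\pi)\asymp e^{-G}.
$$

The next informative round $\tau$ satisfies

$$
\mathbb P(\tau>m)=(1-\pi)^{N_n+\dots+N_m}. \tag{7}
$$

The definition of $T$ gives

$$
\pi\sum_{n\le m<T}N_m\le C,\qquad \pi\sum_{T\le m\le2T}N_m\ge c,\qquad \max_{m\le2T}\pi N_m\le C.
$$

Hence $\mathbb P(T\le\tau\le2T)\ge c$. Given $\tau=m$ in this interval, the prescribed duel has probability at least $(\pi'/\pi)(1-\pi)^{N_m}\ge c$.

A forced win by the leader raises $G$ by at least $\Delta_\tau/2$ and leaves coverage $o(1)$, so it can be repeated. If $T=e^{G/(1+a)}$, then $G=(1+a)\log\tau+O(1)$ before the move, and the new state is frozen. Otherwise $\log n$ changes by $O(1)$ while $G$ grows by at least $(\rho/2)\log n-O(1)$. Boundedly many moves of this second kind also reach a frozen state. From there, an informative round by time $n\log n$ has probability at most $C(n\log n)^{1+a}e^{-G}=o(1)$.

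The first forced win by the runner-up occurs at a time $\tau$ with $G\le(1+a)\log\tau$. It and each subsequent win reduce the gap by at least $(\rho/2)\log\tau$, without raising any other logit. This proves part 2. □

### B.2 Bounded displacements and capture

*Proof of Lemma A.3.* Since $|d_l|\le d_l^2$, we have $|\widehat z|\le2$. With $H=\sum_ld_l^2/(4N)\le1$, IPO returns $\{1-(1-\eta H)^K\}\widehat z$, as claimed.

By symmetry, suppose $\widehat z\ge0$. The DPO and IPO derivatives are, respectively,

$$
\frac1{2N}\sum_ld_l\{\tanh(d_lw/2)-1\},\qquad \frac1{2N}\sum_ld_l\{d_lw/2-1\}.
$$

The first is at most the second for $w\ge0$, and both GD maps are nondecreasing. By induction, each DPO iterate is at least the corresponding IPO iterate. The envelope therefore returns a value between the IPO output and $\widehat z$. □

*Proof of Lemma A.4.* Each of the six informative labeled outcomes has expected count at most $C\lambda$. By Bernstein's inequality, all six counts are within $\lambda^{3/4}$ of their means, except with probability $Ce^{-c\sqrt\lambda}$. Work on this event, and let $L$ be the population loss.

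We have $\sup_wN|\widehat L'-L'|\le C\lambda^{3/4}$. Both $NL''$ and $N\widehat L''$ are at least $c\lambda$ on $|w|\le g+1$. The empirical minimizer is therefore within $C\lambda^{-1/4}$ of $-\nu(s)$. Since $0\le\eta\widehat L''\le1$, GD stays between zero and this minimizer, with final error at most $Ce^{-cK\lambda/N}$.

Equation (3) gives $\nu'(0)>0$ and $\nu(s)\to g$. Thus $c\min\{s,1\}\le\nu(s)\le2\beta_ms$ for $s>0$. For some $c_0\in(0,1]$, it follows that

$$
|s_{n+1}|\le|s_n|-c_0\min\{|s_n|,1\}+C\lambda^{-1/4}. \tag{8}
$$

On the same event, $\widehat z=-\nu_Q(s)+O(\lambda^{-1/4})$, where

$$
\nu_Q(s)=\frac{2\alpha\chi\sinh s}{\alpha\cosh s+2}.
$$

For $s>0$, we have $\nu_Q(s)\ge c\min\{s,1\}$, and using $\tanh x\le x$ in (3) gives $\nu_Q\le\nu$. By Lemma A.3, (8) also holds for the other two procedures.

Choose $\Lambda$ so that $C\Lambda^{-1/4}\le c_0/2$. Then (8) implies $|s_{n+1}|\le\max\{|s_n|-c_0/2,1\}$. After $l$ successful rounds, coverage is at least $\min\{\Lambda e^{c_0l/2},N_{n+l}/e\}$. The failure probabilities sum to less than $1/2$ for large $\Lambda$ and $n$. If no failure occurs, then eventually $|s_{m+1}|\le(1-c_0)|s_m|+o(1)$, and $s_m\to0$. □

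### B.3 The resonance criterion

*Proof of Theorem 3.1.* Take $\Lambda$ from Lemma A.4. If $|s_n|$ does not tend to infinity, then $\lambda\ge\Lambda$ infinitely often. That lemma and Lévy's law prove part 1.

**Resonant schedules.** It suffices to reach $\lambda\ge\Lambda$ with probability at least $c$ from every late state. We use boundedly many forced moves, stopping early if this target is reached.

First reach a frozen state by Lemma A.2. Assume $s>0$ by symmetry, and write $s=(1+a)\ell$. Let $j$ be the least integer with $j\rho\ge1$. By (4), $j\rho\le1+2a$.

Force a win by the central response, with a constant $\vartheta$ chosen below. Since the state is frozen, $T=\vartheta e^\ell$. Then force $j-1$ further central wins with parameter one. Before each of these,

$$
s=(1+a-l\rho)\ell+O_\vartheta(1),\qquad 1\le l<j.
$$

The coefficient lies in $(a,1+a)$, so $s>0$ and $T$ is the current round. All $j$ moves therefore occur at times with $\log\tau=\ell+\log\vartheta+O(1)$. The implied constant does not depend on $\vartheta$.

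The final position is $(1+a)\ell-j\rho(\ell+\log\vartheta)+O(1)$. Its coverage satisfies

$$
\log\lambda=\min\left\{
\begin{array}{l}(j\rho-1)\ell+(a+j\rho)\log\vartheta,\\ (1+2a-j\rho)\ell+(a-j\rho)\log\vartheta\end{array}\right\}+O(1). \tag{9}
$$

If $1<j\rho<1+2a$, take $\vartheta=1$. If $j\rho=1$, take $\vartheta$ large. If $j\rho=1+2a$, take $\vartheta$ small. In each case, (9) exceeds $\log\Lambda$ for all large $\ell$. This proves part 2.

**Nonresonant schedules.** The lattice $\mathcal Z=1+a+\rho\mathbb Z$ now misses $[-a,a]$. Choose $\epsilon>0$ such that every $z\in\mathcal Z$ satisfies

$$
|z|\ge a+2\epsilon,\qquad |z|>1+a\ \Longrightarrow\ |z|\ge(1+a)(1+2\epsilon). \tag{10}
$$

Call a state an *$\ell$-trap* if $|s|=(1+a)\ell$ and $\log n\le\ell$. We claim that, for large $\ell$, the following has probability at least $1-C\ell^{-c}$: starting from an $\ell$-trap, the run reaches an $\ell'$-trap with $\ell'\ge(1+\epsilon)\ell$, keeping $|s|\ge a\ell$ on the way. The starting round here need not be large.

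Assume $s>0$ and put $v=\ell^{1/3}$. By (7), from any state $(m,x)$ the next informative round satisfies

$$
\frac{|x|}{1+a}-v\le\log\tau\le\max\left\{\log m,\frac{|x|}{1+a}\right\}+v \tag{11}
$$

except with probability $Ce^{-v}$. Call an informative round *clean* if it satisfies (11) and is a duel.

Let $\tau_1,\tau_2,\dots$ be the informative rounds, and $x_j$ the position after $\tau_j$, with $x_0=s$. While the rounds are clean, set $z_0=1+a$ and $z_j=z_{j-1}\pm\rho$, following the direction of the move. Stop when $|z_j|>1+a$. There is a constant $D\ge3$ such that, up to and including this stop,

$$
|\log\tau_j-\ell|\le D^jv,\qquad |x_j-\ell z_j|\le D^jv. \tag{12}
$$

Indeed, $\log\tau_j\ge\log\tau_1\ge\ell-v$. Since $|z_{j-1}|\le1+a$, (11) and induction give $\log\tau_j\le\ell+D^{j-1}v+v+1$. By Lemma A.1, the position error increases by at most $\rho|\log\tau_j-\ell|+C$. This proves (12).

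Consider the first $Q=\lfloor\log\ell/(3\log D)\rfloor$ moves. Their errors are at most $\ell^{2/3}$. If the earlier moves were clean, the walk has not stopped, and (11) holds at move $j$, then (10) gives

$$
N_{\tau_j}e^{-|x_{j-1}|}\le e^{-\epsilon\ell}.
$$

Given its time, this batch contains a second informative pair with probability at most $Ce^{-\epsilon\ell}$. An informative pair involves the less probable endpoint with probability $O(e^{-|x_{j-1}|})$. Each move is thus unclean with conditional probability at most $Ce^{-v}$. It is clean and directed away from zero with conditional probability at least $\sigma(-g)/2$.

Any $q=\lceil(1+a)/\rho\rceil$ consecutive clean outward moves stop the walk. The probability of failing to stop cleanly within $Q$ moves is at most

$$
CQe^{-v}+(1-c)^{\lfloor Q/q\rfloor}\le C\ell^{-c}.
$$

At a clean stop, (10) and (12) give

$$
\ell':=\frac{|x_j|}{1+a}\ge(1+\epsilon)\ell\ge\log(\tau_j+1).
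$$

They also give $|s|\ge a\ell$ throughout. The claim follows.

Iterate the claim. Its error bounds form a geometric series, so from an $\ell$-trap, $|s_n|\to\infty$ with probability at least $1-C\ell^{-c}$. The initial state is a trap with $\ell=|s_1|/(1+a)$, which proves the limiting assertion.

From any $s_1$, there is positive probability that the first $n$ batches are duels won by the leader. On this event, $|s_{n+1}|\ge\sum_{m\le n}\Delta_m\sim\rho n\log n$. Traps with arbitrarily large $\ell$ are therefore reachable, proving part 3. □

### B.4 IPO and the empirical envelope

*Proof of Theorem 3.3.* Let $s$ be large and positive, and condition on any positive number of informative pairs. Their differences are independent with mean $-\chi+O(e^{-s})$. The fraction $f$ with $|d|=2$ has mean $O(e^{-s})$. Writing $\bar d$ for their average, we have $\widehat z=2\bar d/(1+3f)$, so

$$
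\mathbb E\widehat z=-2\chi+O(e^{-s})
$$

uniformly in their number.

By symmetry and Lemma A.3, there is $S>2/\beta$ such that every late informative round starting from $|s|>S$ decreases $|s|$ by at least $c$ in expectation. Since $|s|\ge0$, the expected number of informative rounds before entering $[-S,S]$ is finite. By (7), another informative round always arrives. The run therefore enters $[-S,S]$ almost surely from every late state. There Lemma A.4 applies, and Lévy's law completes the proof. □

### B.5 The tabular inner problem

*Proof of Lemma A.5.* The loss is convex and $1$-smooth. Each step lowers it by at least $\eta\|\nabla\widehat L\|^2/2$. Combining this with convexity gives, for any $u$,

$$
2\eta\{\widehat L(w^{t+1})-\widehat L(u)\}\le\|w^t-u\|^2-\|w^{t+1}-u\|^2.
$$

Sum and use monotonicity of the loss to obtain the standard bound

$$
\|w^t-u\|^2+2\eta t\{\widehat L(w^t)-\widehat L(u)\}\le\|u\|^2. \tag{13}
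$$

Construct $u$ from $w^t$ by sorting its coordinates and shortening every consecutive gap larger than $\log K$ to $\log K$. Translate the smallest coordinate to zero. For a comparison across a shortened gap, either its loss decreases or its new loss is at most $1/K$. Hence $\widehat L(u)\le\widehat L(w^t)+1/K$ and $\|u\|\le C\log n$.

Now (13) bounds $\|w^t\|$. Applied at $\lfloor t/2\rfloor$ with the same $u$, it gives

$$
\widehat L(w^{\lfloor t/2\rfloor})-\widehat L(w^t)\le C\log^2n/t.
$$

Gradient norms are nonincreasing, since each step multiplies the gradient by $I-\eta H$ for an averaged Hessian $0\preceq H\preceq I$. Summing the loss decreases therefore yields $\|\nabla\widehat L(w^t)\|\le C\log n/t$.

Finally, $p_j\le e^{\theta_j}$ because the logits sum to zero. A response with $\theta_j\le-(a+2)\log n$ is drawn in round $n$ with probability $O(n^{-2})$. By Borel–Cantelli, eventually a logit changes only when it is above this level, and then by at most $C\log n$. This bounds all logits from below, and their zero sum bounds them from above. □

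*Proof of Lemma A.6.* Bernstein's inequality bounds the failure probability of (6) by $Ce^{-c\log^{3/2}n}$. Two distinct light responses $j,b$ meet with probability at most

$$
2Np_jp_b\le\frac{2\log^4n}{N}\min\{1,Np_j\}.
$$

The round is informative with probability at least $c\min\{1,Np_j\}$, by comparing $j$ with the anchor. This proves part 1.

Assume regularity. Put $t_0=\lceil N\log^2n\rceil$ and $\xi=\log\log n$. For $t_0\le t\le K$, Lemma A.5 gives $R_j(w^t)=o(1)$. In this proof, write $y_j=w_j^t-w_i^t$ and $\varepsilon_j=y_j-(r_j-r_i)$. All estimates are uniform over these $t$.

**Heavy responses.** For heavy $j$, (5) and (6) give

$$
R_j=2Np_j\sum_{b\text{ heavy}}p_b\{\sigma(r_j-r_b)-\sigma(w_j-w_b)\}+o(\lambda_j). \tag{14}
$$

Light opponents are absorbed in the remainder because $p_b=o(1)$.

Fix $\epsilon>0$, and suppose the set $S$ of heavy responses with $\varepsilon_j\ge\epsilon$ is nonempty. Sum (14) over $S$. Terms internal to $S$ cancel. The remaining terms are nonpositive, and those with $b=i$ total at most $-c\sum_{j\in S}\lambda_j$. This contradicts $R_j=o(1)$. The same argument excludes $\varepsilon_j\le-\epsilon$. Hence $\varepsilon_j=o(1)$ for heavy $j$.

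**Light responses.** A light response has at most $C\log^2n$ informative comparisons, all against heavy opponents, for which $y_b=O(1)$. If it has both a win and a loss, (5) and $R_j=o(1)$ force $|y_j|\le3\xi$. If it has only wins, they force $y_j\ge0$ and give

$$
ce^{-y_j}\le R_j\le C(\log^2n)e^{-y_j}. \tag{15}
$$

The symmetric statement holds if it has only losses. Let $\mathcal U$ and $\mathcal V$ be the compared light responses with only wins and only losses, respectively. Let $\mathcal C$ contain the heavy responses and the light responses with both outcomes. All remaining responses are absent.

We first bound $w^{t_0}$. Form $u$ from $y$ at time $t_0$ by truncating the coordinates in $\mathcal U\cup\mathcal V$ to $[-4\xi,4\xi]$ and setting absent coordinates to zero. Then $\|u\|=O(\xi)$. At most $C\log^2n$ comparisons change their loss, and each has new loss at most $Ce^{-4\xi}$. Consequently $t_0\{\widehat L(u)-\widehat L(w^{t_0})\}\le C$, and (13) gives $\|w^{t_0}\|=O(\xi)$.

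Suppose $\mathcal U\ne\varnothing$. For $j,b\in\mathcal U$, (15) shows that $R_j\le R_b$ whenever $w_j-w_b\ge3\xi$. Steps are bounded, so these coordinates remain within $O(\xi)$ of each other. Let $Y$ be the mean of $w$ on $\mathcal U$ minus its mean on $\mathcal C$. Then $y_j=Y+O(\xi)$ on $\mathcal U$. Since the coordinates sum to zero,

$$
Y=\left(\frac1{|\mathcal U|}+\frac1{|\mathcal C|}\right)\sum_{j\in\mathcal U}w_j+\frac1{|\mathcal C|}\sum_{j\in\mathcal V}w_j.
$$

The last sum is nonincreasing in $t$. Thus (15) yields $Y^{t+1}-Y^t\le N^{-1}e^{-Y^t+O(\xi)}$. The increments are bounded, so $e^{Y^{t+1}}-e^{Y^t}\le N^{-1}e^{O(\xi)}$. Summing from $t_0$ gives, at $t=K$,

$$
0\le y_j\le\log(K/N)+O(\xi)\qquad(j\in\mathcal U).
$$

The symmetric bound holds on $\mathcal V$. An absent response has $y_j=-w_i$, which is the average of $y$ over $\mathcal U\cup\mathcal V\cup\mathcal C$. It obeys the same absolute bound. This proves part 2.

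For part 3, it remains to consider light $j$ with $\lambda_j\ge1$. Fix a small $\epsilon'>0$. Except with probability $Ce^{-c\lambda_j}$, all counts involving $j$ are within $\epsilon'\lambda_j$ of their means. Then (14) holds with error $O(\epsilon'\lambda_j)+o(\lambda_j)$. If $|\varepsilon_j|>\gamma/2$, all its terms have one sign, and the anchor's term has magnitude at least $c\lambda_j$. For small $\epsilon'$, this contradicts $R_j=o(1)$. □

### B.6 Motion over several rounds

*Proof of Lemma A.7.* In part 1, each round accurate for $j$ multiplies $\lambda_j$ by at least $e^{\gamma/(2\beta)}$. While $i$ leads, $\lambda_j\le N$, so there are at most $C\log n$ such rounds. By Lemma A.6, the probability of a failure before $i$ loses the lead is at most

$$
C\sum_{l\ge0}\exp(-c\Lambda e^{cl})+o(1). \tag{16}
$$

This is below $1/2$ for large $\Lambda$.

For part 2, call a round *good* if no response with $\lambda_j<\Lambda$ is drawn and the round is accurate for every other response. Those other responses, apart from $i$, are worse than $i$, so they have $y_j\le-\gamma/2$. At least one exists until the state is quiet. The zero-sum identity then gives $w_i\ge\gamma/4$, so undrawn responses have $y_j\le-\gamma/4$.

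A good round therefore has bounded displacement and multiplies every $\lambda_j$, $j\ne i$, by a factor in $[1/C,e^{-c}]$. At most $C\log n$ good rounds reach the asserted state.

Conditioning on the small responses not being drawn gives the same model on fewer responses, with unchanged $\lambda_j$. By Lemma A.6, a round is good with probability at least

$$
\exp\Big(-4\sum_{\lambda_j<\Lambda}\lambda_j\Big)\Big(1-C\sum_{j\ne i,\ \lambda_j\ge\Lambda}e^{-c\lambda_j}-n^{-a/2}-n^{-2}\Big).
$$

Along any sequence of good rounds, geometric decay bounds the total of the first sums by $C\Lambda$. The total subtracted in the second factors is bounded as in (16). The product of these conditional probabilities is thus at least a fixed $c>0$ along every such sequence, which proves the claim. □

### B.7 The tabular thresholds

*Proof of Theorem 3.2.* Use the leader as anchor unless stated otherwise. If $i$ leads and $j$ is worse, Lemma A.6 shows that a regular round gives

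$$
(\theta_i-\theta_j)_{n+1}\ge\min\left\{(\theta_i-\theta_j)_n+\frac\gamma{2\beta},\ (a-\rho-o(1))\log n\right\}. \tag{17}
$$

The two terms correspond to heavy and light $j$. When $\rho<a$, a worse response cannot take the lead in a regular round.

**Part 1: response 1 leads infinitely often.** Start from a late state with leader $i\ne1$ and $\|\theta\|\le C_0\log n$. We show that a better response takes the lead with probability at least $c$.

If a better response has $\lambda_j\ge\Lambda$, use Lemma A.7(1) and (17). Otherwise use Lemma A.7(2), if necessary, to reach a quiet state with leader $i$. The logits are still $O(\log n)$.

While the runner-up is not response 1, force a win by the leader. Each move lowers the runner-up's logit by at least $(\rho/3)\log n$, leaves $\theta_1$ fixed, and ends in a quiet state. After boundedly many moves, response 1 is the runner-up. Lemma A.2(2) then makes it the leader or gives $\lambda_1\ge\Lambda$, which is the case already treated.

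By Lemma A.5 and Lévy's law, if $i\ne1$ leads infinitely often, then so does a better response. Hence response 1 leads infinitely often.

**Part 1: it eventually keeps the lead.** Start at a late round $n$ with leader 1, and let $\zeta$ be the first irregular round. Response 1 leads through the start of round $\zeta$. Let $I_m$ count the informative rounds in $[m,2m)$ up to and including $\zeta$.

From any state in this block with leader 1, Lemmas A.7(2) and A.2(1) show that, with probability at least $c$, at most $C\log m$ further informative rounds occur in the block. Apply this bound again after each group of $\lceil C\log m\rceil+1$ informative rounds. The number of groups has a geometric tail, so

$$
\mathbb EI_m\le C\log m.
$$

Lemma A.6(1) now gives

$$
\mathbb P(m\le\zeta<2m)\le m^{-a/2}\,\mathbb EI_m+m^{-1}\le Cm^{-a/2}\log m+m^{-1}. \tag{18}
$$

Sum over $m=n,2n,4n,\dots$ to obtain $\mathbb P(\zeta=\infty)=1-o(1)$. On this event, (17) sends every gap $\theta_1-\theta_j$ to infinity. Lévy's law proves part 1.

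**Part 2.** Let $\rho\ge a$, fix $\epsilon_0$, and start from a late state with $p_n(1)\ge\epsilon_0$. Use response 1 as anchor. If the state is quiet, force wins by the runner-up until either $p(1)<\epsilon_0$ or the state is no longer quiet. Lemma A.2(2) bounds the number of moves.

If $p(1)$ is still at least $\epsilon_0$, apply Lemma A.7(2). It reaches a quiet state, at some round $m$, with $G=a\log m+O(1)$. A forced win by the runner-up $j$ occurs by round $2m$ and leaves

$$
\theta_1-\theta_j=(a-\rho)\log m+O(1). \tag{19}
$$

Thus, with probability at least $c$, the run reaches $p(1)<\epsilon_0$ if $\rho>a$, and $p(1)\le1-c$ if $\rho=a$. Lévy's law rules out convergence to one. For $\rho>a$, letting $\epsilon_0$ decrease to zero along a sequence gives $\liminf_np_n(1)=0$.

**Part 3: failure.** Let $M=2$ and $\rho\ge2a$. From any late state, we can reach one with leader 2 and bounded coverage, with probability at least $c$:

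- A quiet state with leader 2 already qualifies.
- From a nonquiet state with leader 1, the moves leading to (19) leave response 2 ahead by at least $a\log m-O(1)$.
- From a nonquiet state with leader 2, Lemma A.7(1) leads to the preceding case, because accurate displacements are bounded.
- From a quiet state with leader 1, Lemma A.2(2) leads to one of these three cases.

Now apply Lemma A.2(1). The run freezes at some round $m'$ with $p(1)=o(1)$ and stays there until $m'\log m'$. At that time the running average of $p(1)$ is $o(1)$. By Lévy's law, its lower limit is zero almost surely.

**Part 3: convergence.** Let $M=2$ and $\rho<2a$. Response 1 still leads infinitely often. The earlier argument used $\rho<a$ only to exclude a worse new leader, and none is worse than response 2.

Put $s=\theta_1-\theta_2$ and fix $0<\epsilon<\min\{a,2a-\rho\}$. Consider the region

$$
s\ge-(a-\epsilon)\log n.
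$$

If $s\le(a/2)\log n$ in this region, both responses are heavy. A regular round is then informative and raises $s$ by at least $\gamma/(2\beta)$. Together with (17), this shows that regular rounds preserve the region. It also shows that, from anywhere in the region, response 1 leads within $C\log n$ rounds with probability $1-o(1)$.

The bounds $\mathbb EI_m\le C\log m$ and (18) therefore remain valid. From a late state with leader 1, we have $\zeta=\infty$ with probability $1-o(1)$. By Markov's inequality and Borel–Cantelli, $I_m\le\sqrt m$ in all sufficiently late dyadic blocks. On $\{\zeta=\infty\}$, the rounds with $s\le(a/2)\log n$ consequently have density zero, and the average of $p_n(1)$ tends to one. Lévy's law makes this conclusion almost sure. □
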